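\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ii}{\sqrt{-1}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short proof of the local law for random Hermitian matrices with external source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Tran's local law for the number of eigenvalues of $W_n=\frac{1}{\sqrt n}X_n+A_n$ in an interval, where $X_n$ is a Wigner matrix with entries bounded by $K$. The proof applies to every real diagonal matrix $A_n$ and to every interval much longer than $K^2\log n/n$. The only concentration result it quotes is Khintchine's inequality.
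\end{abstract}

\section{Introduction}
A global limit theorem, such as Wigner's semicircle law, predicts how many eigenvalues of a large random matrix lie in a fixed interval. A local law says that the prediction is still accurate when the interval is only slightly longer than the typical spacing between eigenvalues. Since the work of Erd\H{o}s, Schlein and Yau \cite{ESY} and of Tao and Vu \cite{TV}, such estimates have been the usual starting point for results on delocalization and universality.

This note concerns the local law stated by Tran \cite{Tran} for a Wigner matrix plus a diagonal matrix with entries $\pm a$. Our purpose is to prove it from first principles, with as little machinery as possible.

\begin{defn}[Wigner matrix]\label{def.wigner}
Let $n\ge2$. A random Hermitian $n\times n$ matrix $X_n=(\zeta_{ij})$ is a $K$-bounded Wigner matrix if
\begin{itemize}
\item the entries $\zeta_{ij}$, $i\le j$, are independent, and $|\zeta_{ij}|\le K$ almost surely;
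\item $\E\zeta_{ij}=0$ and $\E|\zeta_{ij}|^2=1$ for $i<j$.
\end{itemize}
The number $K$ may depend on $n$, and is necessarily at least $1$.
\end{defn}

Given a deterministic real matrix $A_n=\operatorname{diag}(a_1,\dots,a_n)$, the \emph{external source}, put
$$W_n=\frac1{\sqrt n}X_n+A_n.$$
We write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $W_n$, $\mu_n=\frac1n\sum_k\delta_{\lambda_k}$ for its empirical spectral distribution (ESD), and $N_I=n\mu_n(I)$. The deterministic approximation to $\mu_n$ was found by Pastur.

\begin{thm}[Limiting ESD \cite{Pastur,Biane}]\label{thm.pastur}
For any real $a_1,\dots,a_n$ there is a unique probability measure $\mu$ on $\R$ whose Stieltjes transform $s(z)=\int(t-z)^{-1}d\mu(t)$ satisfies
\begin{equation}\label{pastur}
s(z)=\frac1n\sum_{i=1}^n\frac1{a_i-z-s(z)},\qquad \im z>0.
\end{equation}
This measure has a density, which we denote by $\rho$.
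\end{thm}

In the setting of \cite{Tran}, half of the $a_i$ equal $a$ and half equal $-a$. Then $\mu$ does not depend on $n$, and it is the limit of the ESD \cite{Pastur}. In terms of $w=z+s(z)$, equation \eqref{pastur} becomes the cubic $w^3-zw^2-(a^2-1)w+za^2=0$, and $\rho$ is the density described by Bleher and Kuijlaars \cite{BK} for $a>1$.

We prove the local law in the following quantitative form.

\begin{thm}[Local law for ESD]\label{thm.main}
There is an absolute constant $c>0$ such that for every $K$-bounded Wigner matrix $X_n$, every real diagonal $A_n$, every $0<\delta\le1$ and every interval $I\subset\R$,
\begin{equation}\label{main}
\P\Big(\Big|N_I-n\int_I\rho(x)\,dx\Big|>\delta n|I|\Big)\le 2n^3\exp\Big(-\frac{c\,\delta^9n|I|}{K^2}\Big).
\end{equation}
In particular, if $\delta>0$ is fixed and $|I|\ge K^2\log^{20}n/n$, or merely $|I|=\omega(K^2\log n/n)$, then $|N_I-n\int_I\rho|\le\delta n|I|$ with overwhelming probability.
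\end{thm}

The last assertion contains the main theorem of \cite{Tran}. The Poincar\'e and log-Sobolev inequalities assumed there (condition $\mathbf{C_0}$) are not needed.

The idea is to measure the error in Pastur's equation relative to the random quantity $v_n=\im(z+s_n(z))$, where $s_n$ is the Stieltjes transform of $\mu_n$. At a point where $v_n\ge\epsilon$ this relative error is small, and the Cauchy--Schwarz inequality gives $s_n\approx s$. At a point where $v_n<\epsilon$ we do not try to prove $s_n\approx s$. For counting eigenvalues it is enough that $v=\im(z+s(z))$ be small too, and we deduce this from the fact that $v$ increases with $\im z$. As a result we need no a priori bound on $N_I$ or $\|W_n\|$, no information on the support or the edges of $\mu$, no net in $\re z$, and no induction carrying an estimate from large scales down to small ones.

\begin{remark}
The argument in \cite{Tran} combines a log-Sobolev concentration bound for $s_n(z)$ with an estimate of $\E s_n(z)$ from \cite{CDFF}. As stated there, the first is informative only for $\im z\gg n^{-2/3}$ and the second is for fixed $z$. We use neither.

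The closest earlier work is that of O'Rourke and Vu \cite{OV}, who treat diagonal sources with finitely many values by a stability analysis of \eqref{pastur} and a continuity argument. Like them, we follow the Schur complement approach of \cite{ESY,TV}, and our Lemma \ref{lem.compare} is a variant of their pointwise stability estimate \cite[Lemma 20]{OV}. For $A_n=0$ the scale $K^2\log n/n$ was obtained by Vu and Wang \cite{VW}. Much sharper error terms than ours are known, with longer proofs. See Lee and Schnelli \cite{LS} for random diagonal sources, and Cipolloni, Erd\H{o}s and Henheik \cite{CEH} for general Hermitian sources in the regime $n\im z\,\im s(z)\ge n^{\epsilon}$.
\end{remark}

Section 2 bounds the error in Pastur's equation, and Section 3 deduces Theorem \ref{thm.main}. ``With overwhelming probability'' means with probability at least $1-\exp(-\omega(\log n))$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $f\in\C^n$ we put $\av f=\frac1n\sum_if_i$. Inside $\av{\cdot}$, all operations are taken coordinatewise.

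\section{Fluctuation of the resolvent}
We begin with an inequality of Hanson--Wright type. Up to constants it is known, by Talagrand's inequality and \cite{Adamczak}. We derive it directly from Khintchine's inequality, which states that
$$\Big\|\sum_j\sigma_jc_j\Big\|_p\le\sqrt p\,\Big(\sum_j|c_j|^2\Big)^{1/2}$$
for $p\ge2$, complex numbers $c_j$ and independent uniform signs $\sigma_j$. The devices used are familiar: taking the sum and difference of two copies comes from Gaussian decoupling, and bounding a quadratic form in terms of forms of the same kind is done, for instance, in \cite{BS,KMR}.

\begin{lem}[Quadratic forms]\label{lem.quad}
Let $Y$ be a random vector with independent complex coordinates of mean zero, variance one and modulus at most $K$. Let $p\ge2$, $H\ge0$ and $\tau=4K\sqrt p$. If $B$ is a deterministic normal matrix with $\|B\|\le1$ and $\Tr B^*B\le H^2$, then
$$\|Y^*BY-\Tr B\|_p\le\tau H+\tau^2.$$
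\end{lem}

\begin{proof}
Let $Q<\infty$ be the supremum of the left side over all such $B$. Take an independent copy $Y'$ of $Y$, and put $S=Y+Y'$ and $D=Y-Y'$. Then
$$Y^*BY-Y'^*BY'=\tfrac12(D^*BS+S^*BD)=\sum_jc_j,\qquad c_j=\tfrac12\big(\overline{D_j}(BS)_j+D_j\overline{(B^*S)_j}\big).$$
Since $|D_j|\le2K$ and $|B^*S|=|BS|$, we have $(\sum_j|c_j|^2)^{1/2}\le2K|BS|$. Exchanging $Y_j$ with $Y'_j$ preserves the law of $(Y,Y')$, changes the sign of $c_j$, and fixes the other terms. Hence $\sum_jc_j$ has the same law as $\sum_j\sigma_jc_j$, with signs independent of $(Y,Y')$. As $\E Y'^*BY'=\Tr B$, the inequalities of Jensen and Khintchine give
$$\|Y^*BY-\Tr B\|_p\le\Big\|\sum_j\sigma_jc_j\Big\|_p\le2K\sqrt p\,\big\||BS|\big\|_p\le\tau\big\||BY|\big\|_p\le\tau\|Y^*B^*BY\|_p^{1/2}.$$
The matrix $B^*B$ also satisfies the hypotheses, so $\|Y^*B^*BY\|_p\le H^2+Q$. Therefore $Q^2\le\tau^2(H^2+Q)$, which implies $Q\le\tau H+\tau^2$.
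\end{proof}

From now on $z=x+\ii\eta$ with $\eta>0$. Put
$$G=(W_n-z)^{-1},\qquad g_i=G_{ii},\qquad s_n=\av g=\frac1n\sum_k\frac1{\lambda_k-z},\qquad v_n=\eta+\im s_n.$$
Since $\im g_i>0$, we can define the errors $e_i=e_i(z)$ by
\begin{equation}\label{def.e}
g_i=\frac1{a_i-z-s_n-e_i}.
\end{equation}

\begin{lem}[Fluctuation of the diagonal entries]\label{lem.error}
Fix $z$, $p\ge2$ and $0<\theta\le1$. With probability at least $1-n2^{-p}$ the following implication holds:
$$n\eta v_n\ge\frac{400K^2p}{\theta^2}\quad\Longrightarrow\quad\max_i|e_i|\le\theta v_n.$$
\end{lem}

\begin{proof}
Fix $i$. Let $W^{(i)}$ be $W_n$ without its $i$th row and column, let $G^{(i)}=(W^{(i)}-z)^{-1}$, and let $Y$ be the $i$th column of $X_n$ without its $i$th entry. The Schur complement formula reads $1/g_i=a_i+\zeta_{ii}/\sqrt n-z-Y^*G^{(i)}Y/n$. With $B=\eta G^{(i)}$, this means
\begin{equation}\label{schur}
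n\eta\, e_i=-\sqrt n\,\eta\,\zeta_{ii}+\eta(\Tr G^{(i)}-\Tr G)+(Y^*BY-\Tr B).
\end{equation}
Put $M=n\eta v_n$ and $\tau=4K\sqrt p$. The first term has modulus at most $K\sqrt M$, because $v_n\ge\eta$.

The second term has modulus at most $1$. Indeed, the logarithmic derivative of $g_i=\det(W^{(i)}-z)/\det(W_n-z)$ is $g_i'/g_i=\Tr G-\Tr G^{(i)}$, and $|g_i'|\le\im g_i/\eta$ by the spectral theorem.

For the third term, note that $B$ is normal and independent of $Y$, with $\|B\|\le1$. By the bound on the second term,
$$H^2:=\Tr B^*B=\eta\im\Tr G^{(i)}\le M+1.$$
Condition on $W^{(i)}$, which determines $B$ and $H$. By Lemma \ref{lem.quad} and Markov's inequality, $|Y^*BY-\Tr B|\le2(\tau H+\tau^2)$ outside an event of probability at most $2^{-p}$.

Suppose that none of these $n$ events occurs and that the premise of the implication holds, that is, $\theta\sqrt M\ge5\tau$. Using $1\le K\le\tau$ and $H\le\sqrt M+1$, we get for every $i$
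\[n\eta|e_i|\le K\sqrt M+1+2\tau(\sqrt M+1)+2\tau^2\le3\tau\sqrt M+5\tau^2\le4\tau\sqrt M\le\theta M.\qedhere\]
\end{proof}

\section{Proof of local law}
We need two consequences of \eqref{pastur}. Put $m_i=(a_i-z-s)^{-1}$ and $v=\eta+\im s$, so that $s=\av m$ and $\im m_i=v|m_i|^2$. Averaging over $i$ gives the standard bounds (cf.\ \cite{Biane})
\begin{equation}\label{m.bound}
|s|^2\le\av{|m|^2}=\frac{\im s}{v}<1.
\end{equation}
Differentiating \eqref{pastur} gives $s'=\av{m^2}(1+s')$. Since $|\av{m^2}|<1$, it follows that
\begin{equation}\label{monotone}
\frac{\partial v}{\partial\eta}=\re(1+s')=\re\frac1{1-\av{m^2}}>0.
\end{equation}

The next lemma is deterministic, and does not assume that $s_n$ is already close to $s$.

\begin{lem}[Comparison at one point]\label{lem.compare}
If $\eta\le1$, $0<\theta\le\frac12$ and $\max_i|e_i|\le\theta v_n$, then $|s_n-s|^3\le12\theta$.
\end{lem}

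\begin{proof}
By \eqref{def.e}, $\im g_i=(v_n+\im e_i)|g_i|^2\ge(1-\theta)v_n|g_i|^2$. Averaging and using $\im s_n\le v_n$, we obtain
$$|s_n|^2\le\av{|g|^2}\le\frac1{1-\theta}\le1+2\theta\le2.$$
Put $d=s_n-s$. Then both $|d|$ and $v_n$ are at most $1+\sqrt2$. Average the identity $g_i-m_i=g_im_i(d+e_i)$ and apply the Cauchy--Schwarz inequality to get
$$|d|\,|1-\av{gm}|=|\av{gme}|\le\sqrt2\,\theta v_n.$$
On the other hand, $s_n$ and $s$ both lie in the upper half-plane, so
$$|d|^2\le|s_n-\bar s|^2\le\av{|g-\bar m|^2}=\av{|g|^2}+\av{|m|^2}-2\re\av{gm}\le2\theta+2|1-\av{gm}|.$$
Multiplying by $|d|$ yields $|d|^3\le2\theta|d|+2\sqrt2\,\theta v_n\le2(1+\sqrt2)^2\theta\le12\theta$.
\end{proof}

We can now control
$$\Delta(z):=|\im s_n(z)-\im s(z)|=|v_n(z)-v(z)|$$
at every energy $x$. Since $v_n/\eta=1+\frac1n\sum_k|\lambda_k-z|^{-2}$ decreases in $\eta$,
\begin{equation}\label{doubling}
v_n(x+2\ii\eta)\le2v_n(x+\ii\eta).
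\end{equation}
Inequalities of this kind drive the inductions on scales in \cite{CMS,BGK}. Thanks to \eqref{monotone}, one application will be enough here.

\begin{lem}[Convergence of the smoothed ESD]\label{lem.density}
Let $0<\epsilon\le\frac12$ and $p\ge2$. Fix $z=x+\ii\eta$ with $x\in\R$ and $10^5K^2p/(\epsilon^7n)\le\eta\le1$. Then
$$\P(\Delta(z)>3\epsilon)\le n^22^{-p}.$$
\end{lem}

\begin{proof}
Consider the points $z_k=x+\ii2^k\eta$, $k=0,1,\dots$, with $2^k\eta\le1$. There are at most $1+\log_2n\le n$ of them. With probability at least $1-n^22^{-p}$, the implication of Lemma \ref{lem.error} holds at all of them with $\theta=\epsilon^3/12$. We work on this event.

Let $k$ be the smallest index with $v_n(z_k)\ge\epsilon$. It exists because the last point has imaginary part greater than $\frac12$. We have $n\,\im z_k\,v_n(z_k)\ge n\eta\epsilon\ge400K^2p/\theta^2$, so Lemma \ref{lem.compare} applies at $z_k$ and gives $\Delta(z_k)\le\epsilon$. If $k=0$ we are done. If $k\ge1$, then $0<v_n(z)<\epsilon$, while \eqref{monotone} and \eqref{doubling} give
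$$0<v(z)\le v(z_k)\le v_n(z_k)+\epsilon\le2v_n(z_{k-1})+\epsilon<3\epsilon.$$
Hence $\Delta(z)\le3\epsilon$ in this case too.
\end{proof}

It remains to remove the smoothing. This is the usual Poisson kernel argument (cf.\ \cite[Lemma 64]{TV}), arranged so that the smoothing error is controlled by the Stieltjes transforms at two points.

\begin{lem}[From the Stieltjes transform to the ESD]\label{lem.count}
Let $I$ be a bounded interval with endpoints $\alpha<\beta$, let $\eta>0$, and put $h=\sqrt{\eta|I|}$. Then
$$|\mu_n(I)-\mu(I)|\le\frac1\pi\int_I\Delta(x+\ii\eta)\,dx+2h\sum_{y\in\{\alpha,\beta\}}\im(s_n+s)(y+\ii h).$$
\end{lem}

\begin{proof}
Let $f(t)=\frac1\pi\int_I\frac{\eta\,dx}{(t-x)^2+\eta^2}\in[0,1]$. By Fubini's theorem, the first term on the right bounds $|\int f\,d\mu_n-\int f\,d\mu|$. Let $r$ be the distance from $t$ to $\{\alpha,\beta\}$. If $t\notin I$, then $f(t)\le\eta|I|/r^2$. If $t\in I$, then $1-f(t)\le2\eta/r\le\eta|I|/r^2$, because $r\le|I|/2$. Thus, for all $t$,
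$$|\mathbf 1_I(t)-f(t)|\le\min\Big(1,\frac{h^2}{r^2}\Big)\le\frac{2h^2}{r^2+h^2}\le2h\sum_{y\in\{\alpha,\beta\}}\im\frac1{t-y-\ii h}.$$
Integrating against $\mu_n+\mu$ gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Since $|\mu_n(I)-\mu(I)|\le1$, we may assume $\delta|I|\le1$. Put
$$\epsilon=\frac\delta{14},\qquad\eta=\epsilon^2|I|,\qquad h=\epsilon|I|,\qquad p=\frac{\epsilon^7n\eta}{10^5K^2}=\frac{\epsilon^9n|I|}{10^5K^2}.$$
It suffices to bound the probability in \eqref{main} by $2n^32^{-p}$. This is trivial if $p<2$, so let $p\ge2$. Then $\epsilon\eta\ge1/n$, and since $\eta\le h\le1$, Lemma \ref{lem.density} applies at both heights $\eta$ and $h$.

Let $J=\{x\in I:\Delta(x+\ii\eta)>3\epsilon\}$. Its Lebesgue measure satisfies $\E|J|\le n^22^{-p}|I|$. By Markov's inequality, $|J|\le|I|/n$ with probability at least $1-n^32^{-p}$. As $\Delta(x+\ii\eta)\le1/\eta\le\epsilon n$ always, in that case
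$$\int_I\Delta(x+\ii\eta)\,dx\le3\epsilon|I|+\epsilon n|J|\le4\epsilon|I|.$$
Also, with probability at least $1-2n^22^{-p}$ we have $\Delta(y+\ii h)\le3\epsilon\le1$ at both endpoints $y$ of $I$. In that case $\im(s_n+s)(y+\ii h)\le3$, by \eqref{m.bound}. So, outside an event of probability at most $(n^3+2n^2)2^{-p}\le2n^32^{-p}$, Lemma \ref{lem.count} gives
\[|\mu_n(I)-\mu(I)|\le\frac4\pi\epsilon|I|+12\epsilon|I|\le\delta|I|.\qedhere\]
\end{proof}

\end{document}
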